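\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{\Large Which convention wins? Experience-weighted attraction learning on large networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
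\maketitle

\begin{abstract}
This paper determines the outcome of experience-weighted attraction (EWA) learning in a symmetric coordination game on a large network, when each agent is predisposed towards a randomly drawn action. Existing theory requires all agents to be nearly indifferent; here predispositions may be strong. In the absence of positive self-reinforcement, and under a spectral condition, the whole population adopts the convention that wins an explicit weighted vote. With $n$ agents of degree about $d$ and comparable centralities, it is enough that the ratio of the top two eigenvalues lie below $\log d/\log n$, and this threshold is sharp for polynomial degrees. On random networks, polylogarithmic degrees suffice at any fixed level of homophily. If instead agents neglect forgone payoffs and the average payoff is positive, a large population stays divided forever. On Erd\H{o}s--R\'enyi networks the two regimes are separated by a sharp threshold, with an explicit constant, at a level of inattention of order $1/\log n$.
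\end{abstract}

\section{Introduction}

When two conventions are equally good, payoffs cannot tell us which one a society will adopt, or whether it will settle on one at all. The answer must come from where people start, how they learn and whom they meet. Networks make the question hard, because the game often has many equilibria in which the two conventions coexist.

Guo (2023) poses this question for agents who follow the EWA rule of Camerer and Ho (1999). Each agent has a decision accuracy $\lambda_i$, a rate of forgetting $\psi_i$ and a weight $\eta_i$ on forgone payoffs. That paper proves that a left eigenvector of the Jacobian at the neutral state predicts the outcome, provided that all initial attractions are sufficiently close to that state. For stronger predispositions it reports simulations with 100 agents. The population coordinates in about 99\% of them, and the accuracy of the eigenvector falls towards 80\% as predispositions grow. This leaves open whether a large population coordinates, and what the correct predictor is. I answer both questions when each agent's initial side is drawn by a fair coin.

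The first result concerns early play and needs no expansion property of the network. I show that the nonlinear dynamics follow an explicit linear system, agent by agent, almost until social pressure reaches order one. The linearisation is taken around the paths that agents would follow if their neighbours were exactly balanced. These paths may be far from neutral.

The main result identifies the winner. Let $h$ and $l$ be the payoffs from coordination and mis-coordination, and call $(1-\eta_i)(h+l)$ the \emph{self-reinforcement} of agent $i$. If it is zero or negative, then under a spectral condition every agent converges to the convention chosen by a weighted vote of the initial sides. For belief-based learners ($\eta_i=1$) the vote is
\[
\sum_i \phi_i\Big(p_i(0)-\frac12\Big),\qquad \phi_i\propto\sum_{j\in N_i}\lambda_j\,p_j(0)\big(1-p_j(0)\big)\,\phi_j ,
\]
where $p_i(0)$ is the initial frequency of one action and $N_i$ is the set of $i$'s neighbours. Agents therefore vote with their initial actions, and an agent is influential when she has influential neighbours who are easy to persuade.

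I then ask which networks coordinate. If centralities are comparable, it suffices that the ratio of the two largest eigenvalues be below $\log d/\log n$. For polynomial degrees this is sharp: above the threshold there are regular networks on which the population splits in half forever. Random networks with comparable link probabilities and polylogarithmic degrees coordinate even when they contain highly cohesive communities.

Finally, I study positive self-reinforcement. Any fixed amount of it prevents a large population from coordinating, so the near-universal coordination in the simulations does not survive as $n$ grows. On Erd\H{o}s--R\'enyi networks I locate the transition, which occurs when $1-\eta_i$ is of order $1/\log n$. On one side of it, everyone adopts the action that was played more often at the start. On the other, nobody ever changes side.

\section{Literature Review}

The closest work is Guo (2023), whose model I use without change. Proposition 5 of that paper is a local statement about a fixed network. The results here are asymptotic in the size of the network and hold far from the neutral state. Dall'Asta (2021) studies a related learning rule in network coordination games by numerical and statistical-physics methods.

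Stochastic stability (Kandori, Mailath and Rob, 1993; Blume, 1993) selects equilibria independently of history and cannot distinguish two symmetric conventions. Morris (2000) and Jackson and Storms (2017) describe when conventions can coexist in equilibrium. The question here is whether learning reaches such equilibria.

Eigenvectors measure influence in linear averaging models (DeGroot, 1974; Golub and Jackson, 2010), and near a bifurcation in nonlinear opinion dynamics (Bizyaeva, Franci and Leonard, 2023). The weights found here also depend on how firmly agents hold their initial views. That influence depends on a persuadable audience was argued, using simulations of cascades, by Watts and Dodds (2007).

The parallel question for majority dynamics has a large literature. Mossel, Neeman and Tamuz (2014) prove unanimity on expanders from biased initial opinions. For unbiased opinions, Benjamini et al.\ (2016) conjectured near-unanimity on random graphs of growing degree, and Goel and Sah (2026) prove unanimity for degrees at least $n^{\epsilon}$. Shimizu and Shiraga (2020) treat randomised voting rules on expanders. These are different processes, and my results do not bear on that conjecture. For EWA learning one can treat unbiased starts on deterministic networks, with polylogarithmic degrees and heterogeneous agents, and find the exact spectral threshold.

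The idea that an unstable system with random data stays linear for a long time, and that the linear phase fixes the later pattern, comes from the theory of phase separation (De Masi et al., 1996; Sander and Wanner, 2000; Hairer, L\^e and Rosati, 2023). Those papers work in Euclidean geometry. The proof below instead combines strategic complementarity with the bounded-differences inequality of McDiarmid (1989).

Section \ref{sec:model} presents the model and Section \ref{sec:early} the linear approximation. Section \ref{sec:influence} contains the main result, Section \ref{sec:ext} treats positive self-reinforcement, and Section \ref{sec:con} concludes. Longer proofs are collected in the Appendix.

\section{The Model}\label{sec:model}

\subsection{Stage Game}
There are two actions, $\mathsf C$ and $\mathsf D$. Two players each receive $h$ if their actions agree and $l$ otherwise, where $h>0$ and $h>l$. The payoffs and a constant $K\ge1$ are fixed, and the number of agents $n$ is large.

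\subsection{Networks}
Agents occupy the nodes of a simple undirected graph with adjacency matrix $G$. Agent $i$ has neighbours $N_i$ and degree $d_i$, and earns the sum of her payoffs against them.

\begin{assumption}[network]\label{a:net}
$G$ is connected, and $d/K\le d_i\le Kd$ for all $i$ and some large number $d$.
\end{assumption}

\subsection{Behavioural Rules}
Let $q_i$ be the attraction of $\mathsf D$ minus that of $\mathsf C$. Agent $i$ plays $\mathsf D$ with frequency $p_i=1/(1+e^{-\lambda_iq_i})$. As in Guo (2023),
\begin{align*}
\dot q_i=-\psi_iq_i&+\big(p_i+\eta_i(1-p_i)\big)\sum_{j\in N_i}\big(p_jh+(1-p_j)l\big)\\
&-\big(1-p_i+\eta_ip_i\big)\sum_{j\in N_i}\big(p_jl+(1-p_j)h\big).
\end{align*}

\begin{assumption}[behavioural parameters]\label{a:beh}
$\psi_i,\lambda_i\in[1/K,K]$ and $\eta_i\in[0,1]$ for all $i$.
\end{assumption}

Put $x_i(t)=\lambda_iq_i(t/d)/2$, so that $2p_i-1=\tanh x_i$. Expanding the products gives
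\begin{equation}\label{eq:dyn}
\dot\bx=F(\bx):=-\Psi\bx+(A+W)\tanh\bx ,
\end{equation}
where $\Psi=\diag(\psi_i/d)$, $A=\diag(a_i)$, $a_i=\alpha_id_i/d$, $W_{ij}=\beta_iG_{ij}/d$ and
\[
\alpha_i=\frac{\lambda_i(1-\eta_i)(h+l)}4,\qquad \beta_i=\frac{\lambda_i(1+\eta_i)(h-l)}4 .
\]
The matrix $A$ represents self-reinforcement and $W$ social pressure. Write $x_i(0)=\zeta_ir_i$, where $\zeta_i\in\{-1,1\}$ is the agent's \emph{side} and $r_i\ge0$ is her \emph{conviction}.

\begin{assumption}[initial attractions]\label{a:init}
The sides are independent fair signs. The convictions are given numbers with $\frac1n\sum_i\cosh^2r_i\le K$. A number $L\ge\log n$ is chosen so that $r_i\le\log L$ for all $i$, and $r_i\ge1/L$ for at least $n/L$ agents.
\end{assumption}

For convictions of order one we may take $L=\log n$. Independent centred normal attractions of fixed variance are covered by conditioning on their absolute values, with $L=e^{O(\sqrt{\log n})}$. Assumptions \ref{a:net}--\ref{a:init} hold throughout.

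\subsection{Parameter Space and Notations}
The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $K,h,l$ and on quantities declared fixed. I write $X\lesssim Y$ for $X\le L^CY$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

Inequalities, absolute values and scalar functions of vectors act entry by entry. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_\infty$ is the maximum norm or the largest absolute row sum. Let $\|M\|_*$ be the largest Euclidean norm of a row of $M$. Then
\[
\|MM'\|_*\le\|M\|_*\|M'\|,\qquad \|MM'\|_*\le\|M\|_\infty\|M'\|_* .
\]
The row and column sums of $W$ lie in $[c,C]$, and $\|W\|_*$ is of order $d^{-1/2}$. Since $\alpha_i+\beta_i=\lambda_i(h-\eta_il)/2$,
\begin{equation}\label{eq:rows}
(A+W)\one\ge c\one .
\end{equation}

A \emph{random network} has independent links with probabilities in $[d/(Kn),Kd/n]$, drawn independently of the sides. If $d/\log n\to\infty$, it satisfies Assumption \ref{a:net} with high probability after $K$ is enlarged.

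\section{Conventions and Early Play}\label{sec:early}

System (\ref{eq:dyn}) is cooperative, so the comparison principle applies (Smith, 1995, Chapter 3). A path with $\dot\by\le F(\by)$ that starts below a solution stays below it. If $F(\by)\ge0$, the solution starting at $\by$ is nondecreasing. The reverse statements also hold.

\begin{lemma}\label{lem:conv}
There is exactly one fixed point $\bx^+$ with all entries positive. It is asymptotically stable, and $\bx^+\ge cd\one$. Suppose that $F(\by)\ge0$ and that each $i$ has $y_i>0$ or $(W\tanh\by)_i>|a_i|$. Then every solution that is at some time at least $\by$ converges to $\bx^+$.
\end{lemma}

\begin{proof}
The solution from $\by$ is nondecreasing and bounded, so it converges to a fixed point $\bx^*\ge\by$. As $\psi_ix_i^*/d\ge(W\tanh\by)_i-|a_i|$, all entries of $\bx^*$ are positive. By (\ref{eq:rows}), $\by=\one$ qualifies, which gives existence.

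Uniqueness follows from the usual concavity argument. Suppose $\mathbf m=\tanh\bx$ and $\mathbf m'=\tanh\bx'$ come from distinct positive fixed points, labelled so that $\mu=\min_im_i/m_i'<1$. At a minimising $i$, the fixed-point equations give $\operatorname{artanh}(\mu m_i')\ge\mu\operatorname{artanh}(m_i')$, contradicting strict convexity. The solution from a large multiple of $\one$ thus decreases to $\bx^+$, and convergence follows by comparison.

At the smallest coordinate of $\bx^+$, (\ref{eq:rows}) gives $x_i^+\ge cd\tanh x_i^+\ge cd\tanh1$. The Jacobian at $\bx^+$ has nonnegative off-diagonal entries and maps the positive vector $(\sinh x_i^+\cosh x_i^+)_i$ to a strictly negative one. Its eigenvalues therefore have negative real parts.
\end{proof}

\begin{definition}
The fixed points $\bx^+$ and $-\bx^+$ are the \emph{conventions} $\mathsf D$ and $\mathsf C$.
\end{definition}

In a convention, every agent plays the same action with frequency at least $1-e^{-cd}$. To find which convention is reached, one must follow a population-wide imbalance of size $n^{-1/2}$ through local fluctuations of size $d^{-1/2}$.

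An agent with balanced neighbours and no forgetting would follow $\dot z_i=a_i\tanh z_i$, that is,
\begin{equation}\label{eq:z}
\sinh z_i(t)=e^{a_it}\sinh x_i(0).
\end{equation}
Define $D(t)=\diag(\sech^2z_i(t))$ and $J(t)=(A+W)D(t)$. Let $U(t,s)$ solve $\partial_tU=J(t)U$ with $U(s,s)=I$. Its entries are nonnegative and do not depend on the sides. The linear response to social pressure is
\[
\hat\bw(t)=\int_0^tU(t,s)W\tanh\bz(s)\,ds ,
\]
which is a linear function of $\bzeta$.

\begin{proposition}\label{p:lin}
Suppose that $r_i\ge1/K$ whenever $a_i>0$. Let $T=O(L)$ and
\[
\sigma=\max_{0\le s\le t\le T}\|U(t,s)W\|_* .
\]
If $\sigma\le L^{-7}$, then with probability at least $1-1/n$, for all $t\le T$,
\[
\|\hat\bw(t)\|_\infty\le L^3\sigma
\qquad\text{and}\qquad
\|\bx(t)-\bz(t)-\hat\bw(t)\|_\infty\le L^9\sigma^2 .
\]
\end{proposition}

The proof is given in the Appendix. A direct Taylor estimate fails on sparse networks, because its error of order $1/d$ can exceed the signal $n^{-1/2}$ and is amplified at the same rate. However, the error has mean zero by symmetry. Complementarity also implies that every chain of influence has a nonnegative weight, so nonlinearity changes one agent's effect on another only by a small proportion. The error is therefore concentrated near zero.

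\section{Influence Analysis}\label{sec:influence}

\begin{assumption}[no positive self-reinforcement]\label{a:neg}
For each $i$, the number $(1-\eta_i)(h+l)$ is either zero or at most $-1/K$.
\end{assumption}

This covers belief-based learning for all payoffs, and any mixture of belief-based and inattentive agents when $h+l<0$. By (\ref{eq:z}), $z_i(\infty)=x_i(0)$ if $a_i=0$, and $z_i(\infty)=0$ otherwise. Write $D=D(\infty)$ and $J=J(\infty)=A+WD$.

With $\Pi=\diag(D_{ii}/\beta_i)$, the matrix $\Pi J$ is symmetric, so $J$ has real eigenvalues. Let $\kappa>\kappa_2$ be the largest two. The Rayleigh quotient at $D^{-1}\one$, together with (\ref{eq:rows}) and Assumption \ref{a:init}, gives $\kappa\ge c$, and clearly $\kappa\le C$. Let $\bv$ be the positive right eigenvector for $\kappa$, with smallest entry one. The corresponding left eigenvector is $\bu=\Pi\bv/(\bv^{\top}\Pi\bv)$.

\begin{definition}\label{d:vote}
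Let $\bxi(s)^{\top}=\lim_{t\to\infty}e^{-\kappa t}\bu^{\top}U(t,s)$. The \emph{influence} of agent $j$ and the \emph{vote} are
\[
\omega_j=\int_0^\infty\big(\bxi(s)^{\top}W\big)_j\,|\tanh z_j(s)|\,ds,
\qquad S=\sum_j\omega_j\zeta_j .
\]
The \emph{local noise} of the network is
\[
\mathcal N=\max_{0\le t\le(\log n)/(2\kappa)}\big\|e^{tJ}-e^{\kappa t}\bv\bu^{\top}-e^{tA}\big\|_* .
\]
\end{definition}

The Appendix shows that the limit and the integral exist. The influences are obtained from a linear equation, and they depend neither on the sides nor on forgetfulness. The local noise measures the largest fluctuation that the non-principal modes create at one agent while the principal mode grows by a factor $\sqrt n$.

\begin{proposition}[main result]\label{p:main}
Suppose Assumption \ref{a:neg} holds. There is a constant $C_0$ such that, if $\|\bv\|_\infty\le L$ and $\mathcal N+d^{-1/2}\le L^{-C_0}$, then with probability at least $1-1/L$ we have $S\neq0$ and
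\[
\lim_{t\to\infty}\bx(t)=\sign(S)\,\bx^+ .
\]
\end{proposition}

The proof is given in the Appendix. The proposition says both that every agent adopts the same convention and that this convention is the winner of the vote.

\begin{corollary}\label{c:belief}
Suppose $\eta_i=1$ for all $i$. Then $S$ is a positive multiple of $\sum_i\phi_i(p_i(0)-\frac12)$, where $\boldsymbol\phi$ is the positive right eigenvector of $G\diag\big(\lambda_jp_j(0)(1-p_j(0))\big)$.
\end{corollary}

\begin{proof}
Here $\bz$ is constant and $J=WD$, so $\bxi(s)=e^{-\kappa s}\bu$ and $(\bu^{\top}W)_j=\kappa u_j/D_{jj}$. Hence $\omega_j\propto\phi_j\tanh r_j$ with $\phi_j=v_j/\beta_j$. The equation $J\bv=\kappa\bv$ reads $\kappa d\,\phi_i=\sum_jG_{ij}\beta_jD_{jj}\phi_j$, and $\beta_jD_{jj}=2(h-l)\lambda_jp_j(0)(1-p_j(0))$.
\end{proof}

Thus for belief-based learners the Jacobian should be evaluated at the initial state. A firmly convinced agent casts a full vote but transmits little of her neighbours' influence.

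The next result gives two ways to verify the conditions of Proposition \ref{p:main}. Let $\rho=\max(\kappa_2,0)/\kappa$. For identical belief-based learners with a common conviction, this is the corresponding ratio for the adjacency matrix.

\begin{proposition}\label{p:net}
Suppose Assumption \ref{a:neg} holds, and fix $\epsilon>0$. There is a constant $C_1$ such that the following hold when $d\ge L^{C_1}$.\\
(1) The conditions of Proposition \ref{p:main} are met on every network with $\|\bv\|_\infty\le L$ and
\[
\rho\le(1-\epsilon)\frac{\log d}{\log n}.
\]
(2) They are met with high probability on a random network.
\end{proposition}

The proof is given in the Appendix. By part (1), any fixed spectral gap is enough on a dense network with comparable centralities.

\medskip\noindent\textbf{Example 1:} Take a random network with two equal communities, where links within a community are 99 times as likely as links across. The profile in which the communities use different actions is, with high probability, a strict Nash equilibrium. Yet by part (2), learning from unbiased sides leads with high probability to a single convention. The imbalance of the whole population and the difference between the communities both start at order $n^{-1/2}$, and the first grows slightly faster. \rule{0.5em}{0.5em}\medskip

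Many small communities behave differently, since their imbalances start at the larger order $d^{-1/2}$. They show that the bound in part (1) cannot be improved.

\begin{proposition}\label{p:sharp}
Fix $0<\gamma<\rho_0<1$. Consider identical belief-based learners with a fixed common conviction $r>0$. There are connected regular networks with $n\to\infty$, $d=n^{\gamma+o(1)}$ and $\rho\to\rho_0$ on which, with high probability, each action is favoured by at least $(\frac12-o(1))n$ agents at all large times.
\end{proposition}

The proof is given in the Appendix. For such agents on regular networks of degree $n^\gamma$, the eigenvalue ratio below which coordination is guaranteed is therefore exactly $\gamma$.

We can now compute how often the local rule of Guo (2023) is right. That rule predicts the winner from the sign of the product of $\mathbf q(0)$ with the principal left eigenvector of the Jacobian at $\mathbf q=\mathbf 0$.

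\begin{corollary}\label{c:acc}
Consider belief-based learners on an Erd\H{o}s--R\'enyi network with a fixed link probability. Let the $\lambda_i$ be i.i.d.\ with a fixed law and, independently, let the $q_i(0)$ be i.i.d.\ $N(0,\sigma_q^2)$ with $\sigma_q>0$ fixed. With high probability, the population adopts the action with the larger initial average frequency. The probability that the local rule is correct tends to
\[
\frac12+\frac1\pi\arcsin\big(\operatorname{corr}(X,\tanh X)\big),\qquad X=\lambda_1q_1(0)/2 .
\]
\end{corollary}

\begin{proof}
Condition on the parameters and convictions, and apply Propositions \ref{p:main} and \ref{p:net}. The proof of Proposition \ref{p:net}(2) shows that $v_i\propto\beta_i(1+o(1))$ uniformly in $i$. The same argument applies to the Jacobian $W-\Psi$ at the origin, with $D=I$ and $\Psi$ counted in the perturbation. So the vote and the local rule are positive multiples of $\sum_i(1+o(1))\tanh x_i(0)$ and $\sum_i(1+o(1))x_i(0)$. The $o(1)$ terms do not depend on the sides, so they contribute $o(\sqrt n)$ in probability. The bivariate central limit theorem completes the proof, since centred normals with correlation $\varrho$ have the same sign with probability $\frac12+\frac1\pi\arcsin\varrho$.
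\end{proof}

With a common $\lambda$, this limit tends to $1$ as $\sigma_q\to0$ and to $\frac12+\frac1\pi\arcsin\sqrt{2/\pi}\approx79.4\%$ as $\sigma_q\to\infty$. Guo (2023) reports a decline from 98\% to about 80\%. The agreement is only suggestive, as those simulations have 100 agents with heterogeneous $\lambda_i$ and $\eta_i$.

\section{Model Extensions}\label{sec:ext}

This section drops Assumption \ref{a:neg} and supposes that $h+l>0$. Against balanced neighbours both actions then earn a positive payoff, and an inattentive agent credits more of it to the action she already plays.

\subsection{Fixed Inattention}

\begin{proposition}\label{p:lock}
Suppose $(1-\eta_i)(h+l)\ge1/K$ for all $i$. There are constants $\theta>0$ and $C_2$ with the following property. If $d\ge L^{C_2}$, and at most a fraction $\theta$ of each agent's neighbours have conviction below $1/L$, then with high probability every agent with $r_i\ge1/L$ favours her initial action forever.
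\end{proposition}

The proof is given in the Appendix. Together with the previous section, this settles the large-population limit of the simulation design in Guo (2023), where the link probability is $0.1$ and the $\eta_i$ lie below some $\overline\eta<1$. For the payoffs $(h,l)=(1,-2)$, the probability of coordination tends to one and the vote names the winner. For $(h,l)=(2,-1)$, it tends to zero.

\subsection{Nearly Full Attention}

The transition between the two regimes is governed by
\[
\Lambda=\frac{h-l}{h+l}\cdot\frac1n\sum_i\frac{1+\eta_i}{1-\eta_i}\,\log\frac1{|2p_i(0)-1|}.
\]

\begin{proposition}\label{p:att}
Suppose that $h+l>0$, and that $r_i$ and $(1-\eta_i)\log n$ lie in $[1/K,K]$ for all $i$. Fix $\epsilon>0$. Let $G$ be an Erd\H{o}s--R\'enyi network with link probability $d/n$, where $d\ge(\log n)^{C_3}$ for a large enough constant $C_3$. Then with high probability:\\
(1) if $\Lambda\ge(\frac12+\epsilon)\log n$, play converges to the convention whose action has the larger initial average frequency;\\
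(2) if $\Lambda\le(\frac12-\epsilon)\log n$, every agent favours her initial action forever.
\end{proposition}

The proof is given in the Appendix. Self-reinforcement gradually makes agents unresponsive, and $e^{\Lambda}$ is roughly the total factor by which social pressure can multiply an imbalance before that happens. Coordination requires this factor to exceed $\sqrt n$. For identical agents, the critical inattention is
\[
1-\eta\sim\frac{4(h-l)}{h+l}\cdot\frac{\log(1/|2p(0)-1|)}{\log n}.
\]

\section{Concluding Remarks}\label{sec:con}

The long-run outcome of EWA learning is a nonlinear function of the network and of every agent's parameters and predispositions. On a broad class of large networks, this paper reduces it to a weighted vote. It also identifies two ways in which coordination fails: small communities may settle before the population does, or individuals may become committed through inattention. Each has a sharp threshold.

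Several questions remain open. The proofs use the symmetry of the game and of the initial sides, and they concern the deterministic version of EWA. I have not optimised the powers of $L$ in the degree conditions. The spectral threshold is shown to be sharp in the worst case over networks, and only for polynomial degrees. Finally, I have not determined the outcome when $h+l>0$ and belief-based learners are mixed with strongly self-reinforcing agents.

\section{Appendix}

\noindent\textbf{Standard tools:}

\smallskip\noindent(T1) (McDiarmid, 1989.) If reversing $\zeta_j$ changes $f(\bzeta)$ by at most $b_j$, then $\Pr(|f-\mathbb Ef|\ge t)\le2\exp(-2t^2/\sum_jb_j^2)$. In particular $\operatorname{Var}f\le\sum_jb_j^2$. Applied on a grid of times, this shows that for $T=O(L)$, with probability at least $1-1/n$,
\begin{equation}\label{eq:field}
\max_{t\le T}\|W\tanh\bz(t)\|_\infty\le Ld^{-1/2},
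\end{equation}
and the same bound holds for $W\bzeta$ and $W\tanh\bz(\infty)$.

\smallskip\noindent(T2) (Erd\H{o}s, 1945.) If at least $k$ of the numbers $\omega_j$ are at least $\omega>0$, then $\Pr(|\sum_j\omega_j\zeta_j|\le t)\le C(1+t/\omega)/\sqrt k$.

\smallskip\noindent(T3) (Scalar and matrix Bernstein inequalities; see Tropp, 2012.) For a random network with $d\ge\log n$, let $\bar G=\mathbb EG$ and $\vartheta=C\sqrt{(\log n)/d}$. With high probability $\|G-\bar G\|\le\vartheta d$, and $\|(G-\bar G)\by\|_\infty\le\vartheta d\|\by\|_\infty$ for all $\by$ in a given list of at most $n^2$ vectors.

\smallskip\noindent(T4) If $J(t)\by\le g(t)\by$ for all $t$, then $U(t,s)\by\le\exp(\int_s^tg)\,\by$, because $U\ge0$. The same holds with the inequalities reversed, and for row vectors.

\medskip
I also use the expansion $U=\sum_{k\ge0}U_k$, where
\begin{equation}\label{eq:dyson}
U_0(t,s)=e^{\int_s^tAD(t')dt'},\qquad U_{k+1}(t,s)=\int_s^tU_k(t,t')WD(t')U_0(t',s)\,dt' .
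\end{equation}

\begin{lemma}\label{lem:entry}
Let $D(t)$, $\tilde D(t)$ and $\Delta(t)$ be any measurable diagonal matrices with $0\le D\le I$, $|\tilde D-D|\le\delta D$ and $|\Delta|\le\delta I$, where $\delta\le1/L$. Let $U$ and $\tilde U$ be the transition matrices of $(A+W)D(t)$ and $(A+W)\tilde D(t)+\Delta(t)$. For $0\le t-s=O(L)$,
\[
|\tilde U(t,s)-U(t,s)|\le C\delta L\,U(t,s)+n^{-10}\one\one^{\top}.
\]
\end{lemma}

\begin{proof}
Expand both matrices as in (\ref{eq:dyson}), including $\Delta$ in the diagonal factor of $\tilde U$. Each entry of $U_k$ is an integral of sums of nonnegative products. Passing to $\tilde U_k$ multiplies each product by a factor between $e^{-C\delta(k+t-s)}$ and $e^{C\delta(k+t-s)}$. For $k\le C'L$ this factor is $1+O(\delta L)$. The row sums of $U_k$ and $\tilde U_k$ are at most $e^{CL}(CL)^k/k!$. So for a large constant $C'$, the terms with $k>C'L$ contribute at most $e^{-10L}\le n^{-10}$.
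\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lin}]
The $i$th diagonal entry of $U_0(t,s)$ is at most one if $a_i\le0$. Otherwise it equals $\tanh z_i(t)/\tanh z_i(s)\le1/\tanh r_i\le C$. Summing (\ref{eq:dyson}) over $k$ therefore gives, for any value of $\sigma$,
\begin{equation}\label{eq:Urow}
\|U(t,s)\|_*\le C(1+T\sigma)\qquad(s\le t\le T).
\end{equation}

Put $\delta=2L^3\sigma$. Since $\sigma\ge\|W\|_*$, we have $\sigma^2\ge c/d$, and in particular $L\le n$. Let $\chi$ be the projection of the real line onto $[-\delta,\delta]$, and define
\[
\nu_j(t,w)=\tanh\big(z_j(t)+\chi(w)\big)-\tanh z_j(t)-D_{jj}(t)\chi(w).
\]
Then $|\nu_j|\le\delta^2$. As $\log\sech^2$ is 2-Lipschitz, $\nu_j$ is $3\delta D_{jj}(t)$-Lipschitz in $w$. Consider the modified system
\begin{equation}\label{eq:mod}
\dot\bw=J(t)\bw+W\tanh\bz+(A+W)\boldsymbol\nu(t,\bw)-\Psi\big(\bz+\chi(\bw)\big),\qquad\bw(0)=\mathbf0 .
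\end{equation}
As long as $\|\bw\|_\infty\le\delta$, the path $\bz+\bw$ solves (\ref{eq:dyn}) and so equals $\bx$. Both $\bw$ and $\hat\bw$ are odd functions of $\bzeta$, so they have mean zero.

Reverse the single side $\zeta_j$, and mark the new solutions with primes. The difference $\by=\bw-\bw'$ satisfies
\begin{equation}\label{eq:flip}
\dot\by=\big[(A+W)\tilde D(t)+\Delta(t)\big]\by+2(\tanh z_j)W\mathbf e_j+\mathbf g(t).
\end{equation}
Here $\tilde D-D$ and $\Delta$ are difference quotients of $\boldsymbol\nu$ and $-\Psi\chi$, so $|\tilde D-D|\le3\delta D$ and $|\Delta|\le(K/d)I\le3\delta I$. The term $\mathbf g$ collects the changes in the function $\nu_j$ and in $\Psi\bz$. Since $|z_j|\le CL$ and $L/d\le\delta^2$, it satisfies $|\mathbf g|\le C\delta^2(I+W)\mathbf e_j$.

The difference $\hat\bw-\hat\bw'$ solves (\ref{eq:flip}) with matrix $J(t)$ and $\mathbf g=\mathbf0$. By Lemma \ref{lem:entry}, for every $\bzeta$, reversing $\zeta_j$ changes $w_i(t)-\hat w_i(t)$ by at most
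\[
b_{ij}=C\int_0^t\big[\delta L\,U(t,s)W+\delta^2U(t,s)\big]_{ij}\,ds+n^{-8}.
\]
These numbers are deterministic, and by (\ref{eq:Urow})
\[
\Big(\sum_jb_{ij}^2\Big)^{1/2}\le C(L^2\delta\sigma+L\delta^2)+n^{-7}\le CL^7\sigma^2 .
\]
Also, $\hat w_i(t)$ is linear in $\bzeta$ with a coefficient vector of norm at most $T\sigma$. By (T1), the inequalities
\[
|w_i(t)-\hat w_i(t)|\le\tfrac12L^9\sigma^2,\qquad|\hat w_i(t)|\le\tfrac12L^3\sigma
\]
fail with probability at most $4e^{-cL^4}$. Both paths are $e^{CL}$-Lipschitz in $t$, and $\sigma^2\ge ce^{-L}$. A union bound over agents and a grid of $e^{O(L)}$ times gives both inequalities for all $i$ and $t\le T$, without the factors $\frac12$, with probability at least $1-1/n$. On this event $\|\bw\|_\infty\le\delta$ throughout, so $\bw=\bx-\bz$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:main}]
Let $\tau=L^{-B}$. The constant $B$ is chosen first and $C_0$ afterwards. The exponents hidden in $\lesssim$ depend on neither. Since $L^{-2}\le D_{jj}\le1$ and $1\le v_j\le L$, we have $1/n\lesssim u_j\lesssim1/n$.

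\smallskip\noindent\textit{Step 1: the initial transient.} By (\ref{eq:z}), $|D(t)-D|\le g(t)D$ with $g(t)=\min(1,L^2e^{-ct})$. Since $(|A|+W)D=J+2|A|$,
\[
|\bu^{\top}J(t)-\kappa\bu^{\top}|\le Cg(t)\bu^{\top},\qquad|J(t)\bv-\kappa\bv|\le Cg(t)\bv .
\]
So the logarithm of each entry of $e^{-\kappa t}\bu^{\top}U(t,s)$ has $t$-derivative at most $Cg(t)$ in absolute value. As $\int_0^\infty g=O(\log L)$, the limit $\bxi(s)$ exists and
\begin{equation}\label{eq:xi}
e^{-\kappa s}/n\lesssim\xi_j(s)\lesssim e^{-\kappa s}/n .
\end{equation}
By (T4), the row and column sums of $U(t,s)$ are $\lesssim e^{\kappa(t-s)}$, and hence so is $\|U(t,s)\|$.

\smallskip\noindent\textit{Step 2: the response is almost of rank one.} Define $t_0$ and $T$ by $g(t_0)=\tau$ and $e^{\kappa T}=\tau\sqrt n$. Then $e^{\kappa t_0}=L^{O(B)}$ and $T\le(\log n)/(2\kappa)$. Since $n\ge d/K$, a large $C_0$ ensures that
\[
T\ge t_0,\qquad e^{\kappa t_0}(\mathcal N+d^{-1/2})\le\tau^2,\qquad\|\bz(T)-\bz(\infty)\|_\infty\le\tau^2 .
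\]
Let $t_0\le t\le T$, $s\le t$ and $s'=\max(s,t_0)$. Lemma \ref{lem:entry} with $\delta=\tau$ compares $U(t,s')$ with $e^{(t-s')J}$. Together with the definition of $\mathcal N$, it gives
\[
U(t,s')=e^{\kappa(t-s')}\bv\bu^{\top}+E+Z,\qquad\|Z\|_*\lesssim\tau e^{\kappa(t-s')}n^{-1/2}+\mathcal N,
\]
where $E$ is diagonal and $|E|\le2I$. Multiply on the right by $U(s',s)W$ and bound the three terms. By Step 1, $e^{-\kappa s'}\bu^{\top}U(s',s)$ equals $\bxi(s)^{\top}$ up to a relative error $O(\tau)$ in each entry. Moreover, $\|U(s',s)W\|_*\lesssim e^{\kappa t_0}d^{-1/2}$ and $\|U(s',s)W\|\lesssim e^{\kappa(s'-s)}$. Hence
\begin{equation}\label{eq:rank}
\big\|U(t,s)W-e^{\kappa t}\bv\bxi(s)^{\top}W\big\|_*\lesssim\tau e^{\kappa(t-s)}n^{-1/2}+\tau^2\lesssim\tau^2 .
\end{equation}
For $t\le t_0$ we have directly $\|U(t,s)W\|_*\lesssim e^{\kappa t_0}d^{-1/2}\le\tau^2$. With (\ref{eq:xi}), this gives $\sigma\lesssim\tau$, so Proposition \ref{p:lin} applies when $B$ is large.

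\smallskip\noindent\textit{Step 3: the state at time $T$.} By (\ref{eq:rank}), each entry of $\hat\bw(T)-e^{\kappa T}S\bv$ is linear in $\bzeta$ with a coefficient vector of norm $\lesssim\tau^2$. Here the part of the integral defining $S$ that lies beyond $T$ contributes $\lesssim n^{-1/2}\lesssim\tau^2$, by (\ref{eq:xi}). Proposition \ref{p:lin} and (T1) now give, with probability at least $1-2/n$,
\begin{equation}\label{eq:state}
\big\|\bx(T)-\bz(\infty)-\tau\sqrt n\,S\bv\big\|_\infty\lesssim\tau^2 .
\end{equation}
Integrating over $s\in[0,1]$ in Definition \ref{d:vote} shows that $\omega_j\gtrsim1/n$ for the $n/L$ or more agents with $r_j\ge1/L$. By (T2),
\begin{equation}\label{eq:anti}
\Pr\big(\sqrt n|S|\le\tau^{1/2}\big)\lesssim\tau^{1/2}.
\end{equation}
Fix $B\ge10$ so large that $\sigma\le L^{-7}$ and the factors hidden in (\ref{eq:state}) and (\ref{eq:anti}) are at most $\tau^{-1/4}$. With probability at least $1-1/L$, the bounds in (T1) and (\ref{eq:state}) hold and $\sqrt n|S|>\tau^{1/2}$.

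\smallskip\noindent\textit{Step 4: convergence.} By symmetry, suppose $S>0$. Then
\[
\bx(T)\ge\by:=\bz(\infty)+\tfrac12\tau^{3/2}\bv .
\]
Since $A\tanh\bz(\infty)=\mathbf0$ and $d^{-1/2}\le\tau^2$, Taylor's formula gives, entry by entry,
\[
(A+W)\tanh\by=\tfrac12\tau^{3/2}\kappa\bv+O(L^2\tau^3+Ld^{-1/2})\ge c\tau^{3/2}\one .
\]
The entries of $\Psi\by$ are $O(L/d)$, so $F(\by)\ge0$. If $a_i<0$ then $y_i>0$, and if $a_i=0$ then $(W\tanh\by)_i>0$. Lemma \ref{lem:conv} gives $\bx(t)\to\bx^+$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:net}]
(1) Let $Y(t)=e^{tJ}-e^{\kappa t}\bv\bu^{\top}$. As $\Pi^{1/2}J\Pi^{-1/2}$ is symmetric, $\|Y(t)\|\lesssim e^{\rho\kappa t}$, and $e^{\rho\kappa t}\le n^{\rho/2}$ for $t\le(\log n)/(2\kappa)$. From $\dot Y=(A+WD)Y$,
\begin{equation}\label{eq:Y}
Y(t)=e^{tA}(I-\bv\bu^{\top})+\int_0^te^{(t-s)A}WD\,Y(s)\,ds .
\end{equation}
Therefore $\mathcal N\lesssim n^{-1/2}+d^{-1/2}n^{\rho/2}\lesssim d^{-\epsilon/2}$, which suffices.

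(2) Let bars denote quantities computed from $\bar G$ in place of $G$, including the degrees. As before, $c\le\bar\kappa\le C$. The equation $\bar v_i=(\bar WD\bar\bv)_i/(\bar\kappa-\bar a_i)$ shows that every $\bar v_i$ is within a constant factor of $\frac1n\sum_jD_{jj}\bar v_j$. Hence $1\le\bar v_i\le C$.

To obtain a spectral gap, write $y_i=\bar v_if_i$ and $\mu_i=\Pi_{ii}\bar v_i^2$, and suppose $\sum_i\mu_if_i=0$. Then
\[
\by^{\top}\Pi(\bar\kappa I-\bar J)\by
=\frac1{2d}\sum_{i,j}\bar G_{ij}D_{ii}D_{jj}\bar v_i\bar v_j(f_i-f_j)^2
\ge\frac cn\Big(\sum_i\mu_i\Big)\sum_i\mu_if_i^2 .
\]
Assumption \ref{a:init} and the Cauchy--Schwarz inequality give $\sum_iD_{ii}\ge n/K$. The right side is thus at least $c\,\by^{\top}\Pi\by$, so $\bar\kappa-\bar\kappa_2\ge c$.

By (T3), $\|\Pi^{1/2}(J-\bar J)\Pi^{-1/2}\|\le C\vartheta$. Weyl's inequality gives $|\kappa-\bar\kappa|\le C\vartheta$ and $\rho\le1-c$. By (T3) again, $|J\bar\bv-\kappa\bar\bv|\le C\vartheta\bar\bv$, so
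\[
e^{-C\vartheta t}\bar\bv\le e^{-\kappa t}e^{tJ}\bar\bv\le e^{C\vartheta t}\bar\bv .
\]
At $t=C'\log n$, the gap puts the middle vector within $1/n$ of a multiple of $\bv$. Hence $v_i\propto\bar v_i(1+O(\vartheta\log n))$, and $\|\bv\|_\infty\le C\le L$. For belief-based learners and equal link probabilities, $\bar v_i\propto\beta_i(1+O(1/n))$, as used in Corollary \ref{c:acc}.

It remains to bound $\mathcal N$. Splitting $W$ into $\bar W$ and $W-\bar W$ gives
\[
\|\by^{\top}W\|\le Cn^{-1/2}\sum_i|y_i|+C\vartheta\|\by\| .
\]
By induction, a product of $k$ factors $W$ and any diagonal contractions has $\|\cdot\|_*$ at most $C^k(n^{-1/2}+\vartheta^k)$. Let $V_k(t)$ be the $k$th term of the expansion (\ref{eq:dyson}) of $e^{tJ}$. Then
\[
\|V_k(t)\|_\infty\le\frac{(Ct)^k}{k!},\qquad\|V_k(t)\|_*\le\frac{(Ct)^k}{k!}\big(n^{-1/2}+\vartheta^k\big).
\]
Let $m$ be the least integer with $\vartheta^m\le n^{-1/2}$. As $m=o(\log n)$, we have $(Ct)^k/k!\le n^{o(1)}$ for $k\le m$ and $t=O(\log n)$. In the same way, $\|V_{m-1}(t)WD\|_*\le n^{-1/2+o(1)}$. Iterating (\ref{eq:Y}) gives
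\[
Y(t)=\sum_{k<m}V_k(t)(I-\bv\bu^{\top})+\int_0^tV_{m-1}(t-s)WD\,Y(s)\,ds .
\]
Since $V_0(t)=e^{tA}$, we obtain $\mathcal N\lesssim\vartheta+n^{-(1-\rho)/2+o(1)}\lesssim d^{-c}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
\textit{Step 1: the network.} I combine disjoint cliques with a random Cayley expander, as in Alon and Roichman (1994). Let the agents be the elements of $\mathbb F_2^k$, so $n=2^k$, and let $V$ be a subgroup of size $m=2^{\lfloor\gamma k\rfloor}$. Form a set $\Sigma$ by selecting each element outside $V$ independently with probability $(1/\rho_0-1)m/n$. By Bernstein's inequality, we can fix an outcome with $|\Sigma|\sim(1/\rho_0-1)m$ in which every nontrivial character sums over $\Sigma$ to $O(\sqrt{m\log n}+m^2/n)$.

Link distinct agents whose difference lies in $V\cup\Sigma$. The cosets of $V$ are cliques, $d=m-1+|\Sigma|$, and $\rho_1:=m/d\to\rho_0$. We have
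\[
P:=G/d=\rho_1Q+H-I/d ,
\]
where $Q$ averages over each clique. The matrix $H\ge0$ has equal row sums at most one, and norm at most $n^{-c}$ on $\one^\perp$. The characters diagonalise all these matrices. The eigenvalues of $P$ are $1$ on $\one$, $\rho_1+O(n^{-c})$ on the rest of the range of $Q$, and $O(n^{-c})$ elsewhere. So $G$ is connected and $\rho\to\rho_0$.

\smallskip\noindent\textit{Step 2: the linear phase.} Rescale time so that $\beta_i=1$. Then $W=P$ and $J=\kappa P$, with $\kappa=\sech^2r$. Take $L=\log n$ and $\tau=L^{-20}$, and define $T$ by $e^{\rho_1\kappa T}=\tau\sqrt m$. Because $\gamma<\rho_0$, we have $e^{2\kappa T}\le n^{1-c}$.

For a matrix diagonalised by the characters, $\|\cdot\|_*^2$ is the mean of the squared eigenvalues. Since $Q$ has rank $n/m$, it follows that $\sigma\le C\tau$ and $\|e^{\kappa TP}-I-\tau\sqrt m\,Q\|_*\le n^{-c}$. Here $\hat\bw(T)=\kappa^{-1}(e^{\kappa TP}-I)\tanh\bx(0)$. So by Proposition \ref{p:lin} and (T1), with high probability,
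\[
x_i(T)=x_i(0)+\kappa^{-1}(\tanh r)\,\tau\sqrt m\,(Q\bzeta)_i+O(L^{-31})\quad\text{for all }i.
\]
Let $\bar\zeta_i$ be the majority side in the clique of $i$, with ties resolved as $+1$. Call the clique \emph{decided} if $\sqrt m|(Q\bzeta)_i|\ge1/L$. With high probability, a fraction $1-o(1)$ of the cliques are decided and $\sum_i\bar\zeta_i=o(n)$. In a decided clique, $\bar\zeta_i(x_i(T)-x_i(0))\ge L^{-22}$.

\smallskip\noindent\textit{Step 3: the cliques polarise.} Put $\theta=\rho_0/20$ and $R=\operatorname{artanh}(1-\theta)$. Consider the decoupled system $\dot\by=\rho_1Q\tanh\by$ with $\by(T)=\bx(T)$. In a decided clique, all members move a common distance $g$ towards $\bar\zeta_i$, and $\dot g\ge c\min(1,L^{-22}+g)$. Hence $\bar\zeta_iy_i\ge R+1$ there at a deterministic time $T'=T+O(\log L)$.

Let $M(t)=\frac1n\sum_i\tanh x_i(t)$. To bound it, replace $\bx$ by the process that equals $\bz+\bw$ from (\ref{eq:mod}) up to $T$ and follows (\ref{eq:dyn}) afterwards. This process is odd in $\bzeta$ and equals $\bx$ with high probability. The columns of $U(T,s)$ sum to $e^{\kappa(T-s)}$. So by (\ref{eq:flip}) and Lemma \ref{lem:entry}, reversing one side changes the state at time $T$ by at most $Ce^{\kappa T}$ in $\ell^1$ norm. By Gronwall's inequality, it changes $M(t)$ by $\lesssim e^{\kappa T}/n$ for $t\in[T,T']$. Then (T1) gives $\mathbb EM(t)^2\lesssim e^{2\kappa T}/n$ for this process. Hence $\int_T^{T'}|M|\le n^{-c}$ with high probability.

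Now $n^{-1/2}\|H\tanh\bx\|\le|M|+n^{-c}$, and the other terms omitted from the decoupled system are $O(L/d)$ in each entry. Gronwall's inequality gives $\|\bx(T')-\by(T')\|^2=o(n)$. Also $\|H\bar\bzeta\|^2=o(n)$. Thus the set
\[
X_0=\{i:\bar\zeta_ix_i(T')<R\ \text{ or }\ |(H\bar\bzeta)_i|>\theta\}
\]
has size $o(n)$.

\smallskip\noindent\textit{Step 4: the split persists.} For a set $X$, let $\hat X$ be $X$ together with every clique that has more than a fraction $\theta$ of its members in $X$. Then $|\hat X|\le2|X|/\theta$. Define the increasing sequence $X_{j+1}=X_0\cup\{i:(H\one_{\hat X_j})_i>\theta\}$. If $|X_j|\le2|X_0|$, the spectral bound on $H$ gives
\[
|X_{j+1}|\le|X_0|+4\theta^{-2}n^{-2c}|\hat X_j|\le2|X_0| .
\]
So the sets $\hat X_j$ stabilise at a set $X^*$ of size $o(n)$. Outside $X^*$, both $Q\one_{X^*}$ and $H\one_{X^*}$ are at most $\theta$.

At time $T'$ we have $\bar\zeta_ix_i\ge R$ for all $i\notin X^*$. While this holds, $|\tanh\bx-\bar\bzeta|\le\theta\one+2\one_{X^*}$. For $i\notin X^*$ with $\bar\zeta_ix_i=R$, this implies
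\[
\bar\zeta_i\dot x_i\ge\rho_1-7\theta-O(1/d)>0 .
\]
The inequalities therefore hold forever. Since $\sum_i\bar\zeta_i=o(n)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lock}]
Let $X$ be a set of agents and $R>0$. The region where $\zeta_ix_i\ge R$ for all $i\notin X$ is forward invariant if
\begin{equation}\label{eq:lock}
a_i\tanh R>\frac{KR}d+|(W\bzeta)_i|+(1-\tanh R)(W\one)_i+2(W\one_X)_i\quad\text{for all }i\notin X,
\end{equation}
because then $\zeta_i\dot x_i>0$ whenever $\zeta_ix_i=R$.

Take $X=\{i:r_i<1/L\}$ and work on the event in (T1). Since $a_i\ge c$, (\ref{eq:lock}) holds for a large constant $R$ and a small constant $\theta$. By (\ref{eq:z}), each $|z_i|$ is nondecreasing, and $|z_i(T)|\ge R+1$ for all $i\notin X$ at some $T=O(\log L)$. Gronwall's inequality and (\ref{eq:field}) give $\|\bx-\bz\|_\infty\lesssim d^{-1/2}$ on $[0,T]$, which is less than $1/(2L)$ when $C_2$ is large. So no agent outside $X$ changes side before $T$, and $\bx(T)$ lies in the invariant region.
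\end{proof}

\begin{proof}[Proof of Proposition \ref{p:att}]
Take $L=(\log n)^2$. Let $\bar z_j$ be given by (\ref{eq:z}) with $\alpha_j$ in place of $a_j$, and put
\[
\kappa(t)=\frac1n\sum_j\beta_j\sech^2\bar z_j(t),\qquad\Lambda(t)=\int_0^t\kappa(s)\,ds .
\]
Since $\frac{d}{dt}\log|\tanh\bar z_j|=\alpha_j\sech^2\bar z_j$, we have $\Lambda(\infty)=\Lambda$.

Fix a network satisfying (T3) for $\one$ and for the vectors $(\beta_j\sech^2\bar z_j(t))_j$, with $t\le L$ on a grid of spacing $1/n$. Then $a_j$ is of order $1/\log n$, and $|z_j(t)-\bar z_j(t)|\le|a_j-\alpha_j|t\le C\vartheta t$. Hence $(J(t)\bbeta)_i=(\kappa(t)+O(1/\log n))\beta_i$ for $t\le L$. By (T4), the vector $\mathbf b(t,s)=U(t,s)\bbeta$ satisfies
\begin{equation}\label{eq:b}
b_i(t,s)=\beta_i\exp\Big(\Lambda(t)-\Lambda(s)+O\Big(\frac{t-s}{\log n}\Big)\Big).
\end{equation}
Also $W=\frac1n\bbeta\one^{\top}+Z$ with $\|Z\|\le C\vartheta$, so
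\begin{equation}\label{eq:UW}
U(t,s)W=\tfrac1n\mathbf b(t,s)\one^{\top}+U(t,s)Z .
\end{equation}
Let $b^*$ be the largest $b_i(t,s)$ with $s\le t\le T$, where $T\le L$. By (\ref{eq:Urow}) and (\ref{eq:UW}), $\sigma\le n^{-1/2}b^*+C\vartheta(1+T\sigma)$, and therefore
\begin{equation}\label{eq:sig}
\sigma\le2n^{-1/2}b^*+C\vartheta .
\end{equation}

(1) Let $\tau=L^{-20}$, and take $C_3$ so large that $\vartheta\le\tau^2$. Define $T$ by $e^{\Lambda(T)}=\tau\sqrt n$. Since $\kappa(t)\le Ce^{-ct/\log n}$ and $\Lambda-\Lambda(T)\ge\epsilon\log n$, we have $T=O(\log n)$. So $|z_j(t)|\le C$ and $c\le\kappa(t)\le C$ for $t\le T+\log n$. By (\ref{eq:b}), $b_i(T,s)$ is within a constant factor of $\tau\sqrt n\,e^{-\Lambda(s)}$. By (\ref{eq:b}) and (\ref{eq:sig}), $\sigma\le C\tau$.

Put $M(s)=\frac1n\sum_j\tanh z_j(s)$. Proposition \ref{p:lin}, (\ref{eq:UW}) and (T1) give, with high probability,
\[
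x_i(T)-z_i(T)=\int_0^Tb_i(T,s)M(s)\,ds+O(L^9\tau^2)\quad\text{for all }i .
\]
As $|\tanh z_j(s)-\tanh z_j(0)|\le Cs/\log n$, we have $\mathbb E|M(s)-M(0)|\le Cs/(\sqrt n\log n)$. By Markov's inequality and (T2), with high probability
\[
\sqrt n\int_0^Te^{-\Lambda(s)}|M(s)-M(0)|\,ds\le(\log n)^{-2/3},\qquad\sqrt n|M(0)|\ge(\log n)^{-1/3}.
\]
By symmetry suppose $M(0)>0$, which means that $\mathsf D$ has the larger initial average frequency. Then $\bx(T)\ge\bz(T)+L^{-21}\bbeta$.

Let $\by(t)=\bz(t)+g(t)\bbeta$ with $g(t)=L^{-21}e^{c_1(t-T)}$, up to the time $T'=T+O(\log L)$ at which $g=1$. Since $A\ge0$ and $\bz$ is bounded, (\ref{eq:field}) gives
\[
F(\by)-\dot\bz=(A+W)(\tanh\by-\tanh\bz)+W\tanh\bz-\Psi\by\ge(cg-CLd^{-1/2})\one .
\]
This is at least $\dot g\bbeta$ for a small constant $c_1$, so $\bx(T')\ge\by(T')$ by comparison. Finally, $W\tanh\by(T')\ge c\one$, while the $a_i$ and the entries of $\Psi\by(T')$ are $o(1)$. Lemma \ref{lem:conv} gives $\bx(t)\to\bx^+$.

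(2) Let $R=\log L$. Choose $T=O(\log n\log L)$ such that $|z_i(T)|\ge R+1$ for all $i$. By (\ref{eq:b}) and (\ref{eq:sig}), $\sigma\lesssim n^{-\epsilon}+d^{-1/2}$. For large $C_3$, Proposition \ref{p:lin} gives $\|\bx-\bz\|_\infty=o(1)$ on $[0,T]$ with high probability. As $|z_i|\ge1/K$, nobody changes side before $T$, and $\zeta_ix_i(T)\ge R$ for all $i$. With $X$ empty, the left side of (\ref{eq:lock}) is at least $c/\log n$, and the right side is $O(L^{-2}+Ld^{-1/2})$ by (T1). So (\ref{eq:lock}) holds, and nobody changes side afterwards.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N. and Y. Roichman (1994). Random Cayley graphs and expanders. \emph{Random Structures \& Algorithms} 5, 271--284.

Benjamini, I., S.-O. Chan, R. O'Donnell, O. Tamuz and L.-Y. Tan (2016). Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs. \emph{Stochastic Processes and their Applications} 126, 2719--2733.

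Bizyaeva, A., A. Franci and N. E. Leonard (2023). Nonlinear opinion dynamics with tunable sensitivity. \emph{IEEE Transactions on Automatic Control} 68, 1415--1430.

Blume, L. E. (1993). The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior} 5, 387--424.

Camerer, C. and T.-H. Ho (1999). Experience-weighted attraction learning in normal form games. \emph{Econometrica} 67, 827--874.

Dall'Asta, L. (2021). Coordination problems on networks revisited: statics and dynamics. arXiv:2106.02548.

DeGroot, M. H. (1974). Reaching a consensus. \emph{Journal of the American Statistical Association} 69, 118--121.

De Masi, A., E. Orlandi, E. Presutti and L. Triolo (1996). Glauber evolution with Kac potentials III: spinodal decomposition. \emph{Nonlinearity} 9, 53--114.

Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bulletin of the American Mathematical Society} 51, 898--902.

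Goel, G. and A. Sah (2026). Majority dynamics on sparse random graphs. arXiv:2609.14957.

Golub, B. and M. O. Jackson (2010). Na\"ive learning in social networks and the wisdom of crowds. \emph{American Economic Journal: Microeconomics} 2, 112--149.

Guo, F. (2023). Experience-weighted attraction learning in network coordination games. arXiv:2310.18835.

Hairer, M., K. L\^e and T. Rosati (2023). The Allen--Cahn equation with generic initial datum. \emph{Probability Theory and Related Fields} 186, 957--998.

Jackson, M. O. and E. C. Storms (2017). Behavioral communities and the atomic structure of networks. arXiv:1710.04656.

Kandori, M., G. J. Mailath and R. Rob (1993). Learning, mutation, and long run equilibria in games. \emph{Econometrica} 61, 29--56.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

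Morris, S. (2000). Contagion. \emph{Review of Economic Studies} 67, 57--78.

Mossel, E., J. Neeman and O. Tamuz (2014). Majority dynamics and aggregation of information in social networks. \emph{Autonomous Agents and Multi-Agent Systems} 28, 408--429.

Sander, E. and T. Wanner (2000). Unexpectedly linear behavior for the Cahn--Hilliard equation. \emph{SIAM Journal on Applied Mathematics} 60, 2182--2202.

Shimizu, N. and T. Shiraga (2020). Quasi-majority functional voting on expander graphs. arXiv:2002.07411.

Smith, H. L. (1995). \emph{Monotone Dynamical Systems}. American Mathematical Society.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

Watts, D. J. and P. S. Dodds (2007). Influentials, networks, and public opinion formation. \emph{Journal of Consumer Research} 34, 441--458.

\endgroup
\end{document}
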